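# The Exact Worst-Case Gap Between Linear Programs and Entropy Programs with the Same Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a continuous map from a compact metric space $T$ into $\mathbb R^m$. Over the probability measures under which $F$ has mean $\theta$, one may minimize either a linear cost or the entropy relative to a finite measure, the prior. We ask how closely the second optimal value can follow the first, for all $\theta$ at once, when the prior is chosen to suit the cost. In the worst case over costs, the least one-sided gap is exactly $\log h$, where $h$ is the largest number of values of $F$ in convex position. This worst-case gap is finite if and only if $F(T)$ lies in finitely many lines. For finite $T$, a prior with gap at most $\log(2h)+\varepsilon$ can be built from polynomially many optimal values of the dual problem. For the power integrands of order $\alpha>0$, the analogous exact formula holds for all finite systems with distinct columns if and only if $\alpha\ge1$.

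---

The conjugate function of Khinchin [1] is the optimal value of an entropy problem, regarded as a function of the one mean that is prescribed. Ben-Tal and Charnes [2] treated general measures and finitely many constraints, and obtained the optimal value from an unconstrained dual with exponential and linear terms. In both works the prior measure is given and the value function is sought. One can also go in the other direction: keep the constraints, prescribe the value function of a linear program, and look for a prior that reproduces it.

For a program with $n$ columns and costs $q_j$, the customary prior is $e^{-q_j}$. Its error is at most $\log n$, and this bound underlies the entropic smoothing of Nesterov [3]. Cominetti and San Martín [4] and Weed [5] proved much smaller errors for a fixed program as the weight on the entropy tends to zero, with rates that depend on the program. Samakhoana and Grimmer [6] showed that, for the maximum of $n$ coordinates, no equally smooth approximation improves on $\log n$ by more than a constant factor. Calafiore, Gaubert and Possieri [7] approximated general convex functions by logarithms of exponential sums, again by sending the weight to zero. The closest results at a fixed weight come from function theory. Erdős and Kővári [8], and later Abakumov and Doubtsov [9], chose power series with positive coefficients that stay within a bounded factor of a maximum modulus or of a maximum of monomials. In our terms this is the case of a single integer-valued constraint.

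Here we determine the worst-case error of the best prior for every continuous system of constraints on a compact metric space. It is $\log h$, where $h$ is the largest number of columns in convex position. For a large square grid of columns this is asymptotically one third of $\log n$. For $m$ stop-loss constraints on an interval, where $n$ is infinite, it is $\log 2m$. We have not found this question or the formula in the literature.

The sections are these:

1. Statement of the problem.
2. Conjugates of the two value functions.
3. A covering lemma and a complementarity lemma.
4. The case of finitely many columns.
5. The exact gap for general measures.
6. Constructing a prior from the dual problem.
7. Other integrands.

## 1. STATEMENT OF THE PROBLEM

Let $T$ be a nonempty compact metric space, possibly finite, and let $F:T\to\mathbb R^m$ be continuous. The vectors $F(t)$ are the *columns*. A *prior* is a nonzero, finite, non-negative Borel measure $\pi$ on $T$. It takes the place of $c(t)\,dt$ in [2] and need not have mass one. The entropy program is

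$$
v_\pi(\theta)=\inf\Big\{\int u\log u\,d\pi:\ u\ge0,\ \int u\,d\pi=1,\ \int Fu\,d\pi=\theta\Big\}.\tag{A}
$$

Its dual, as in [2, Section 6], is

$$
\sup_{x\in\mathbb R^m}\{\theta\cdot x-\log Z_\pi(x)\},\qquad Z_\pi(x)=\int e^{x\cdot F(t)}\,d\pi(t).\tag{B}
$$

A *cost* is a lower semicontinuous function $q:T\to(-\infty,+\infty]$, not identically $+\infty$. The linear program with the same constraints is

$$
V_q(\theta)=\inf\Big\{\int q\,dP:\ P\text{ a probability measure on }T,\ \int F\,dP=\theta\Big\}.\tag{L}
$$

An infeasible program has the value $+\infty$. We seek a prior for which

$$
V_q(\theta)-\delta\le v_\pi(\theta)\le V_q(\theta)\qquad\text{for all }\theta\in\mathbb R^m.\tag{1}
$$

The *gap* $\Delta(q)$ is the infimum of the numbers $\delta\ge0$ for which such a prior exists, and is $+\infty$ if there are none. Multiplying $\pi$ by a constant adds a constant to $v_\pi$, so the best two-sided uniform error is $\Delta(q)/2$. An entropy term with weight $\tau>0$ is covered by applying the results to $q/\tau$ and multiplying through by $\tau$.

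A nonempty finite set $J\subset T$ is *in convex position* if no $F(t)$ with $t\in J$ lies in the convex hull of $\{F(s):s\in J,\ s\ne t\}$. Put

$$
h(F)=\sup\{|J|:\ J\subset T\text{ is in convex position}\}.
$$

The principal result, Theorem 3, is that $\sup_q\Delta(q)=\log h(F)$.

## 2. CONJUGATES OF THE TWO VALUE FUNCTIONS

For a cost $q$ write

$$
e_t(x)=e^{x\cdot F(t)-q(t)},\qquad M_q(x)=\max_{t\in T}e_t(x).
$$

The function $M_q$ is positive and finite. We use the terminology of [10], and $g^*$ denotes the convex conjugate of $g$. The next lemma is standard, and its statement about $v_\pi$ is the duality of (A) and (B).

**Lemma 1.** *The functions $v_\pi$ and $V_q$ are closed, proper and convex, with $v_\pi^*=\log Z_\pi$ and $V_q^*=\log M_q$. Consequently (1) is equivalent to*

$$
M_q(x)\le Z_\pi(x)\le e^\delta M_q(x)\qquad\text{for all }x\in\mathbb R^m.\tag{2}
$$

**Proof.** Convexity and properness are clear. The probability densities with $\int u\log u\,d\pi\le c$ form a convex, closed, uniformly integrable subset of $L^1(\pi)$, which is therefore weakly compact. The probability measures with $\int q\,dP\le c$ form a weak\* compact set. In both cases the mean of $F$ is continuous. Hence finite infima are attained, and both value functions have compact level sets.

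By Jensen's inequality, $\int(x\cdot F-\log u)u\,d\pi\le\log Z_\pi(x)$ for every probability density $u$, with equality for $u=e^{x\cdot F}/Z_\pi(x)$. This gives $v_\pi^*$. The supremum of $\int(x\cdot F-q)\,dP$ is attained at a point mass, which gives $V_q^*$. The last assertion follows because conjugation reverses order and is an involution on closed proper convex functions. □

## 3. A COVERING LEMMA AND A COMPLEMENTARITY LEMMA

Let $S\subset T$ be finite and nonempty. A *cut* of $S$ is a nonempty set of the form $\{i\in S:F(i)\in H\}$, where $H$ is a closed half-space. In particular $S$ is a cut.

It is a familiar observation that each member of a minimal cover by half-spaces contains a point missed by the others, and that these points are in convex position. We need a version that also keeps track of a price on the cuts.

**Lemma 2.** *Let $\sigma$ be any real function on the cuts of $S$, and put*

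$$
d_j=\min\{\sigma(C):\ C\text{ is a cut containing }j\}.
$$

*There are a set $J\subset S$ in convex position and cuts $C^j$, $j\in J$, which cover $S$ and satisfy $\sigma(C^j)=d_j$.*

**Proof.** List the finitely many cuts as $C_1,C_2,\dots$ in an order in which $\sigma$ is nondecreasing. Among the index sets $I$ for which the $C_k$, $k\in I$, cover $S$, choose the one that minimizes $\sum_{k\in I}2^k$.

Fix $k\in I$. The index set $(I\setminus\{k\})\cup\{1,\dots,k-1\}$ has a smaller sum, so its cuts miss some $j(k)\in S$. Thus $j(k)$ belongs to $C_k$, to no other member of the cover, and to no cut earlier than $C_k$. The last property gives $d_{j(k)}=\sigma(C_k)$.

A half-space defining $C_k$ contains $F(j(k))$. Its complement is convex and contains $F(j(l))$ for every other $l\in I$. Hence the $j(k)$ are distinct and form a set in convex position. □

The second lemma is an instance of the usual fixed point argument for nonlinear complementarity problems (compare [11]).

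**Lemma 3.** *Let $z_1,\dots,z_n:[0,\infty)^n\to[0,\infty)$ be upper semicontinuous, nondecreasing and positively homogeneous of degree one, with $z_j(w)\ge w_j$. Then there is $w\in[0,1]^n$, $w\neq0$, such that*

$$
z_j(w)\ge1\ \text{ for all }j,\qquad z_j(w)=1\ \text{ whenever }w_j>0.\tag{3}
$$

**Proof.** If $w^k\to w$ and $0<\lambda<1$, then eventually $w^k\ge\lambda w$, so that $z_j(w^k)\ge\lambda z_j(w)$. Thus $z_j$ is also lower semicontinuous. The map with coordinates $\max\{0,\,w_j+1-z_j(w)\}$ is therefore continuous. It sends $[0,1]^n$ into itself because $z_j(w)\ge w_j$. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (3). Since $z_j(0)=0$, the fixed point is not zero. □

## 4. THE CASE OF FINITELY MANY COLUMNS

In this section $T$ is finite. Columns of infinite cost can be deleted, since this leaves $V_q$ unchanged and does not increase $h(F)$. So let $T=\{1,\dots,n\}$, with columns $a_j=F(j)$ and real costs $q_j$. We write $V=V_q$ and $M=M_q$, and describe priors by weights:

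$$
\pi_j=w_je^{-q_j},\qquad Z_w(x)=\sum_jw_je_j(x).
$$

Define

$$
N(x)=\max\Big\{\sum_{j\in J}e_j(x):\ J\text{ in convex position}\Big\},
$$

so that $M\le N\le h(F)M$. Define also

$$
z_j(w)=\inf_{x\in\mathbb R^m}\frac{Z_w(x)}{e_j(x)}.\tag{4}
$$

Each $z_j$ is an infimum of linear functions of $w$ with positive coefficients, the coefficient of $w_j$ being one. It is therefore concave and satisfies the hypotheses of Lemma 3.

For $w\ne0$, Lemma 1 gives

$$
z_j(w)=\exp\big(q_j-v_\pi(a_j)\big).\tag{5}
$$

So (3) says that the entropy value at each column is at most the cost of that column, with equality at every column charged by the prior.

The next lemma combines Lemma 2 with Chernoff's bound [12] for the mass of a half-space. That bound is the usual comparison between half-space depth and the Cramér transform (see [13]).

**Lemma 4.** *For every $w\ge0$, every nonempty $S\subset T$ and every $x\in\mathbb R^m$, there is a set $J\subset S$ in convex position such that*

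$$
\sum_{j\in S}w_je_j(x)\le\sum_{j\in J}z_j(w)\,e_j(x).\tag{6}
$$

**Proof.** Apply Lemma 2 with $\sigma(C)=\sum_{i\in C}w_ie_i(x)$. Since the resulting cuts cover $S$, the left side of (6) is at most $\sum_{j\in J}d_j$.

For $j\in S$ and $y\in\mathbb R^m$, the set $\{i\in S:y\cdot(a_i-a_j)\ge0\}$ is a cut containing $j$. Hence

$$
d_j\le\sum_{i\in T}w_ie_i(x)\,e^{y\cdot(a_i-a_j)}=e_j(x)\,\frac{Z_w(x+y)}{e_j(x+y)}.
$$

Taking the infimum over $y$ gives $d_j\le z_j(w)e_j(x)$. □

**Theorem 1.** *Let $T$ be finite. There are weights $w\in[0,1]^n$ such that*

$$
M(x)\le Z_w(x)\le N(x)\qquad\text{for all }x\in\mathbb R^m.\tag{7}
$$

*The corresponding prior satisfies (1) with $\delta=\log h(F)$. Moreover, for every feasible $\theta$, the optimal distribution $P=u\pi$ of Problem (A) satisfies*

$$
\sum_jq_jP_j\le V(\theta)+1+\log h(F).\tag{8}
$$

**Proof.** Apply Lemma 3 to the functions (4). The inequalities $z_j(w)\ge1$ say that $Z_w\ge e_j$ for every $j$, which is the left side of (7). Lemma 4 with $S=\{j:w_j>0\}$ gives the right side, because $z_j(w)=1$ on $S$. Lemma 1 then gives (1).

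To prove (8), write $h=h(F)$ and first let $\theta$ be in the relative interior of the common domain of $V$ and $v_\pi$. Then $v_\pi$ has a subgradient $x$ at $\theta$ [10, Theorem 23.4]. Hence $\theta=\nabla\log Z_w(x)$, and the optimal distribution, unique by strict convexity, is $P_j=w_je_j(x)/Z_w(x)$. Put $r_j=\log(M(x)/e_j(x))\ge0$. Then

$$
\sum_jq_jP_j=\theta\cdot x-\log M(x)+\sum_jr_jP_j\le V(\theta)+\sum_jr_jP_j.
$$

Apply Lemma 4 to $\{j:w_j>0,\ r_j>s\}$ whenever this set is nonempty. It gives

$$
P\{r>s\}\le he^{-s}\frac{M(x)}{Z_w(x)}\le he^{-s}.
$$

Therefore $\sum_jr_jP_j\le\int_0^\infty\min\{1,he^{-s}\}\,ds=1+\log h$.

Any other feasible $\theta$ can be approached along a segment from the relative interior. Both value functions converge along it to their values at $\theta$ [10, Theorem 7.5]. A limit point of the optimal distributions is then feasible and optimal for $\theta$, and (8) passes to the limit. □

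## 5. THE EXACT GAP FOR GENERAL MEASURES

We return to a compact metric space $T$. For a cost $q$ let

$$
h(F,q)=\sup_{J,\,x}\ \frac{\sum_{t\in J}e_t(x)}{\max_{t\in J}e_t(x)},
$$

where $x\in\mathbb R^m$ and $J$ runs over the sets in convex position on which $q$ is finite. Clearly $h(F,q)\le h(F)$. For a closed set $S$ on which $q$ is not identically $+\infty$, let $q_S$ be the cost that equals $q$ on $S$ and $+\infty$ elsewhere. It describes the linear program in which only the columns of $S$ are available.

**Theorem 2.** *If $h(F,q)<\infty$, some prior satisfies (1) with $\delta=\log h(F,q)$. For every cost $q$,*

$$
\sup_S\Delta(q_S)=\log h(F,q).\tag{9}
$$

**Proof.** Suppose $h(F,q)<\infty$. Choose points $t_k$ of finite cost such that the pairs $(t_k,q(t_k))$ are dense in $\{(t,q(t)):q(t)<\infty\}$. Then $M_k=\max_{i\le k}e_{t_i}$ increases pointwise to $M_q$. Applying (7) to $\{t_1,\dots,t_k\}$ gives priors $\pi_k$ with

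$$
M_k\le Z_{\pi_k}\le h(F,q)\,M_q.
$$

The value $x=0$ shows that their masses are bounded. A subsequence therefore converges weak\* to a measure $\pi$, and $M_q\le Z_\pi\le h(F,q)M_q$. By Lemma 1 this proves the first assertion. Since $h(F,q_S)\le h(F,q)$, it also proves "$\le$" in (9).

For the reverse inequality, let $J$ be in convex position with $q$ finite on $J$. Put $M_J=\max_{t\in J}e_t$, and suppose that $M_J\le Z_\pi\le e^\delta M_J$. Let $\Pi$ be the convex hull of $F(J)$.

If $\pi$ charged a set $\{t:y\cdot F(t)>\max_{a\in\Pi}y\cdot a\}$, then $Z_\pi(sy)/M_J(sy)$ would tend to infinity with $s$. The complement of the polytope $\Pi$ is a finite union of such open half-spaces. Hence $F(t)\in\Pi$ for $\pi$-almost every $t$.

For $t\in J$ the point $F(t)$ is a vertex of $\Pi$, so it is the only maximizer on $\Pi$ of some linear function $a\mapsto y\cdot a$. By dominated convergence,

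$$
\pi\{t':F(t')=F(t)\}=\lim_{s\to\infty}e^{-sy\cdot F(t)}Z_\pi(sy)\ge e^{-q(t)}.
$$

These sets are disjoint for distinct $t\in J$. Thus $\sum_{t\in J}e_t\le Z_\pi\le e^\delta M_J$. It follows that

$$
\Delta(q_J)\ge\log\sup_x\frac{\sum_{t\in J}e_t(x)}{M_J(x)},
$$

and the supremum over $J$ gives (9). □

**Theorem 3.** *For every compact metric space $T$ and every continuous $F:T\to\mathbb R^m$,*

$$
\sup_q\Delta(q)=\log h(F).\tag{10}
$$

*The supremum is unchanged if $q$ is restricted to real-valued continuous costs. It is finite if and only if $F(T)$ is contained in finitely many lines.*

**Proof.** Theorem 2 gives $\Delta(q)\le\log h(F)$. Let $J$ be in convex position, and let $q^J$ be $0$ on $J$ and $+\infty$ elsewhere. The last inequality in the proof of Theorem 2, at $x=0$, gives $\Delta(q^J)\ge\log|J|$. This proves (10).

Now suppose that $\Delta(q)<\delta<\infty$ for all continuous real costs. For $q^k(t)=k\operatorname{dist}(t,J)$, the functions $M_{q^k}$ decrease pointwise to $M_{q^J}$, by the compactness of $T$ and the continuity of $F$. Priors satisfying (2) for the $q^k$ have bounded masses, and a weak\* limit point of them satisfies (2) for $q^J$. Hence $\delta\ge\log|J|$, which proves the second assertion.

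A line contains at most two columns of a set in convex position. So $h(F)\le2k$ if $k$ lines cover $F(T)$. If no finite family of lines covers $F(T)$, we can choose inductively an infinite sequence of distinct columns with no three collinear. A generic linear map to $\mathbb R^2$ preserves this property for any given finite part of the sequence. By the theorem of Erdős and Szekeres [14], for each $k$, every sufficiently large planar set with no three points collinear contains $k$ points in convex position. The corresponding columns are then in convex position too. Hence $h(F)=\infty$. □

For an individual cost, $\log h(F,q)$ is only an upper bound on $\Delta(q)$. Formula (9) says that it is the best bound that survives the deletion of columns.

We illustrate (10) with three kinds of constraints.

(a) *Stop-loss constraints.* Let $k_0<\dots<k_m$, $T=[k_0,k_m]$ and $F_i(t)=\max\{0,t-k_{i-1}\}$ for $i=1,\dots,m$. The points $F(k_0),\dots,F(k_m)$ are affinely independent, and $F(T)$ consists of $m$ edges of the simplex they span. Take two interior points of each edge. These $2m$ points are in convex position, because each edge is a face of the simplex. So the worst-case gap is exactly $\log 2m$. Khinchin's single constraint is the case $m=1$.

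(b) *Lattice columns.* Let $T=\{0,1,\dots,r\}^m$ with $m\ge2$, let $F(t)=t$, and let $n=(r+1)^m$. Andrews [15] proved that a lattice polytope of volume $W>0$ has $O(W^{(m-1)/(m+1)})$ vertices. A set in convex position that is not full-dimensional can be enlarged to one that is, by successively adding columns outside its affine hull. Thus $h(F)=O(r^{m(m-1)/(m+1)})$. Bárány and Larman [16] proved that the convex hull of the lattice points in a ball of large radius $\rho$ about the origin has at least a constant times $\rho^{m(m-1)/(m+1)}$ vertices. Consequently, for fixed $m$,

$$
\sup_q\Delta(q)=\frac{m-1}{m+1}\log n+O(1).
$$

The customary prior has worst-case error $\log n$, as $q=0$ and $x=0$ show.

(c) *Power moments and incidence columns.* The columns $(t,t^2,\dots,t^m)$, for $m\ge2$ and distinct real $t$, are in convex position. So are distinct zero-one vectors. For $n$ such columns no choice of prior improves on $\log n$ in the worst case. For two or more power moments on an interval, the worst-case gap is infinite.

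The result also has a statistical reading. Suppose that the functions $e_t$, $t\in T$, are probability densities with respect to a $\sigma$-finite measure $\nu$ on $\mathbb R^m$. They then form an exponential family with natural parameters $F(t)$, and $q$ is lower semicontinuous by Fatou's lemma. The function $M_q$ is the maximized likelihood. If $\Gamma=\int M_q\,d\nu$ is finite, then $M_q/\Gamma$ is Shtarkov's normalized maximum likelihood density [17]. Barron, Roos and Watanabe [18] studied its exact representation as a mixture, in which the weights may have to be signed. With non-negative weights we obtain the following.

**Corollary.** *If $\Gamma$ and $h=h(F)$ are finite, there is a probability measure $W$ on $T$ such that, for all $x$,*

$$
\frac1h\,\frac{M_q(x)}{\Gamma}\le\int e_t(x)\,dW(t)\le h\,\frac{M_q(x)}{\Gamma}.
$$

**Proof.** Take $\pi$ with $M_q\le Z_\pi\le hM_q$. By Tonelli's theorem the measure $e^q\pi$ has mass $\int Z_\pi\,d\nu$, which lies in $[\Gamma,h\Gamma]$. Let $W$ be its normalization. □

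Passing to the sum of several independent observations changes $q$ and $\nu$ but not $F$. The factor $h$ is therefore the same for all sample sizes.

## 6. CONSTRUCTING A PRIOR FROM THE DUAL PROBLEM

Theorem 1 rests on Brouwer's theorem. At the price of a factor close to two, the fixed point can be replaced by an average of explicit iterates.

We use the notation of Section 4. First discard every column with $V(a_j)<q_j$. This leaves $M$ unchanged, since $e_j(x)=M(x)$ implies $V(a_j)\ge a_j\cdot x-\log M(x)=q_j$. Let $n$ now count the remaining columns. Each of them has $\inf_xM(x)/e_j(x)=1$ by Lemma 1, and so

$$
w_j\le z_j(w)\le n\qquad\text{for }w\in[0,1]^n.\tag{11}
$$

Given $0<\varepsilon<1$, put $\eta=\varepsilon/n^3$ and $K=\lceil n^3/\varepsilon^2\rceil$. Starting from $w^0=0$, define

$$
w_j^{k+1}=\max\big\{0,\ w_j^k+\eta\,(1-z_j(w^k))\big\},\qquad \bar w=\frac1K\sum_{k=0}^{K-1}w^k.\tag{12}
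$$

By (5), each step requires at most $n$ optimal values of Problem (B), which we take as exactly available. The number of steps does not depend on $m$ or on the magnitude of the data, and $h(F)$ need not be known. The two telescoping estimates below are those of online gradient descent [19].

**Theorem 4.** *For finite $T$, the weights (12) satisfy*

$$
(1-\varepsilon)M(x)\le Z_{\bar w}(x)\le(2+\varepsilon)N(x)\qquad\text{for all }x\in\mathbb R^m.
$$

*Hence the prior with weights $\bar w/(1-\varepsilon)$ satisfies (1) with $\delta=\log h(F)+\log\frac{2+\varepsilon}{1-\varepsilon}$.*

**Proof.** The iterates stay in $[0,1]^n$ by the left side of (11). Write $\langle\cdot\rangle$ for the average over $k=0,\dots,K-1$, and $z_j^k=z_j(w^k)$.

Summing $w_j^{k+1}\ge w_j^k+\eta(1-z_j^k)$ gives $\langle z_j^k\rangle\ge1-1/(\eta K)\ge1-\varepsilon$. By concavity $z_j(\bar w)\ge1-\varepsilon$ for every $j$, which is the lower bound.

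By (11) we also have

$$
(w_j^{k+1})^2\le(w_j^k)^2+2\eta\,w_j^k(1-z_j^k)+\eta^2n^2.
$$

Summing over $k$ gives $\langle w_j^kz_j^k\rangle\le\bar w_j+\eta n^2/2$. Fix $x$ and omit it from the notation. Multiplying by $e_j$ and summing over $j$, we get

$$
\Big\langle\sum_jw_j^ke_jz_j^k\Big\rangle\le Z_{\bar w}+\frac\varepsilon2N.\tag{13}
$$

For any $w\ge0$ and $s\ge0$, Lemma 4 shows that the indices with $z_j(w)\le s$ contribute at most $sN$ to $Z_w$. Therefore

$$
\sum_jw_je_jz_j(w)=\int_0^\infty\sum_{j:\,z_j(w)>s}w_je_j\,ds\ \ge\int_0^\infty\max\{0,Z_w-sN\}\,ds=\frac{Z_w^2}{2N}.
$$

Insert this in (13) and use $\langle Z_{w^k}^2\rangle\ge Z_{\bar w}^2$. The result is $Z_{\bar w}^2\le2NZ_{\bar w}+\varepsilon N^2$. Hence $Z_{\bar w}\le(1+\sqrt{1+\varepsilon})N\le(2+\varepsilon)N$. □

## 7. OTHER INTEGRANDS

Section 7 of [2] replaces the entropy by other convex integrands, and our question can be asked of them as well. Let $T=\{1,\dots,n\}$, with distinct columns $a_j$. Let $f$ be continuous and convex on $[0,1]$, with $f(0)=f(1)=0$. Given a modified cost $\tilde q$, consider

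$$
\tilde v(\theta)=\min\Big\{\sum_j\big(\tilde q_ju_j+f(u_j)\big):\ u\ge0,\ \sum_ju_j=1,\ \sum_ju_ja_j=\theta\Big\},\tag{14}
$$

with the convention $\infty\cdot0=0$. This function is closed, proper and convex. For $f(u)=u\log u$ it is the value of Problem (A) with prior $e^{-\tilde q_j}$.

Let $\Delta_f(q)$ be the infimum of the $\delta\ge0$ such that $V_q-\delta\le\tilde v\le V_q$ for some $\tilde q$. The choice $\tilde q=q$ gives $\Delta_f(q)\le-nf(1/n)$.

**Theorem 5.** *Let $T$ be finite with distinct columns, let $h=h(F)$, and let $f$ be as above. If*

$$
f(ab)\ge af(b)+bf(a)\qquad\text{for }a,b\in[0,1],\tag{15}
$$

*then*

$$
\sup_q\Delta_f(q)=-hf(1/h).\tag{16}
$$

**Proof.** For the upper bound we may again delete the columns of infinite cost. Put $\tilde q_j=q_j-\log w_j$. In place of (4) use

$$
z_j(w)=\max_u\ \exp\Big(q_j-\sum_i\big(q_iu_i+f(u_i)\big)\Big)\prod_iw_i^{u_i},
$$

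where $u$ runs over the probability vectors with mean $a_j$, and $0^0=1$. For $w\neq0$ this equals $\exp(q_j-\tilde v(a_j))$.

The expression being maximized is jointly upper semicontinuous in $(w,u)$, and $u$ ranges over a compact set. So $z_j$ is upper semicontinuous. It is nondecreasing and homogeneous of degree one, and the point mass at $j$ shows that $z_j(w)\ge w_j$. Choose $w$ by Lemma 3. Then $\tilde v(a_j)\le q_j$ for all $j$, so that $\tilde v\le V_q$ by convexity. Also $\tilde v(a_j)=q_j$ on $S=\{j:w_j>0\}$.

Fix $x$. For a probability vector $u$ supported on $S$, and for a cut $C$ of $S$, put

$$
\Psi(u)=\sum_{i\in S}\big(u_i(x\cdot a_i-\tilde q_i)-f(u_i)\big),\qquad \sigma(C)=\max\{\Psi(u):u\text{ supported on }C\}.
$$

Thus $\sigma(S)=\tilde v^*(x)$. If $j\in S$ and $u$ is supported on the cut $\{i\in S:y\cdot(a_i-a_j)\ge0\}$, then

$$
\Psi(u)\le\Psi(u)+\sum_iu_i\,y\cdot(a_i-a_j)\le\tilde v^*(x+y)-y\cdot a_j.
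$$

Taking the infimum over $y$ shows that the numbers $d_j$ of Lemma 2 satisfy

$$
d_j\le x\cdot a_j-\tilde v(a_j)=x\cdot a_j-q_j\le V_q^*(x).
$$

By that lemma, $S$ can be partitioned into at most $h$ blocks, each contained in a cut $C$ with $\sigma(C)\le V_q^*(x)$.

Let $u$ be any probability vector on $S$. Let $\lambda_b$ be the mass of block $b$ and, when $\lambda_b>0$, let $u^b$ be the conditional distribution on that block. By (15),

$$
\sum_if(u_i)\ge\sum_{b:\,\lambda_b>0}\Big(\lambda_b\sum_if(u_i^b)+f(\lambda_b)\Big).
$$

Pad $(\lambda_b)$ with zeros to length $h$. Jensen's inequality then gives

$$
\Psi(u)\le\sum_{b:\,\lambda_b>0}\lambda_b\Psi(u^b)-\sum_bf(\lambda_b)\le V_q^*(x)-hf(1/h).
$$

Thus $\tilde v^*\le V_q^*-hf(1/h)$, that is, $\tilde v\ge V_q+hf(1/h)$.

For the lower bound, take $J$ in convex position with $|J|=h$, and the cost $q^J$ of Theorem 3. Suppose that $V_{q^J}-\delta\le\tilde v\le V_{q^J}$. Every column of finite modified cost then lies in the convex hull of $F(J)$. The $a_j$, $j\in J$, are the vertices of this hull and the columns are distinct, so $\tilde q_j=\tilde v(a_j)\le0$ for $j\in J$. At the barycenter of these vertices, the uniform distribution on $J$ gives $\tilde v\le hf(1/h)$, while $V_{q^J}=0$. Hence $\delta\ge-hf(1/h)$. □

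The entropy satisfies (15) with equality. It is also the exact boundary for (16) among the power integrands

$$
f_\alpha(u)=\frac{u^\alpha-u}{\alpha-1}\quad(\alpha>0,\ \alpha\ne1),\qquad f_1(u)=u\log u.
$$

**Theorem 6.** *For $f=f_\alpha$, formula (16) holds for all finite systems with distinct columns if and only if $\alpha\ge1$. For each $0<\alpha<1$ it fails for some system with one constraint and three columns.*

**Proof.** Direct computation gives

$$
f(ab)=af(b)+bf(a)+(\alpha-1)f(a)f(b).\tag{17}
$$

Since $f\le0$ on $[0,1]$, Theorem 5 applies when $\alpha\ge1$.

Let $0<\alpha<1$. Put $\gamma=-2f(1/2)$ and $\beta=2\big(\gamma+1-3f(1/3)\big)$. For $0<\varepsilon\le1/2$ take the columns $-1,0,\varepsilon$, for which $h=2$, and the cost $q=(0,0,\beta)$. Suppose that (16) held for all these systems. Then for each $\varepsilon$ there would be a $\tilde q$ with

$$
V_q-\gamma-\varepsilon\le\tilde v\le V_q.
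$$

Write $\Phi$ for the objective in (14). Since $V_q\ge0$, we have $\Phi\ge-\gamma-\varepsilon$ on the whole simplex. In particular $\tilde q_j\ge-\gamma-1$ for each $j$. The values $\theta=-1$ and $\theta=\varepsilon$ give

$$
\tilde q_1\le0,\qquad\beta-\gamma-1\le\tilde q_3\le\beta.
$$

The value $\theta=0$ gives a probability vector $u$ with $u_1=\varepsilon u_3$ and $\Phi(u)\le0$. As $\sum_jf(u_j)\ge3f(1/3)$, this vector satisfies

$$
\sum_ju_j(\tilde q_j+\gamma+1)\le\beta/2.
$$

All the terms are non-negative. Hence $u_3\le1/2$, $u_2\ge1/4$ and $\tilde q_2\le2\beta$.

The vectors $\tilde q$ are therefore bounded. Letting $\varepsilon\to0$ along a subsequence, we obtain a real vector $\tilde q$ with $\tilde q_1\le0$, such that $\Phi\ge-\gamma$ on the simplex and the minimum of $\Phi$ on the edge $u_1=0$ is at most zero.

Let $p=(0,p_2,p_3)$ attain that minimum. Since $f'(0+)=-\infty$ and $f'(1)$ is finite, both $p_2$ and $p_3$ are positive. So $f(p_2)+f(p_3)<0$. By (17),

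$$
\Phi\Big(\frac12,\frac{p_2}2,\frac{p_3}2\Big)=\frac{\tilde q_1+\Phi(p)}2-\gamma+(\alpha-1)f\Big(\frac12\Big)\big(f(p_2)+f(p_3)\big)<-\gamma,
$$

which is a contradiction. □
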